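# The Price of Outscoring the Best Model: Sharp Trade-offs in Online Prompt-Aware Selection of Generative Models and LLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

An online router assigns each incoming prompt to one of several generative models. Theory measures its regret against the best model for each prompt, while experiments report whether it outscores the best single model. We show that these two criteria conflict, even with two models, exactly linear scores, and i.i.d. prompts from a known distribution. We give a prompt distribution in dimension $d$ on which the smallest worst-case deficit to the best single model, among routers with regret $R$ over $T$ rounds, is $\widetilde\Theta(\sqrt T+d^{3/4}T/R)$. A router with optimal regret must therefore accept a deficit of order $d^{1/4}\sqrt T$. The matching algorithm tests whether routing is worthwhile at a cost polynomially below that of learning to route. It applies whenever a prompt consists of a few independent categorical tags and an isotropic embedding. If the deficit is measured at the worst moment of each run, the exponent $3/4$ becomes $1$, and this is tight over all prompt distributions.

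## 1 Introduction

Generative models often rank differently on different prompts, so a user with access to several of them can gain by choosing one per prompt. Hu, Leung and Farnia (2025) model this task as a contextual bandit with one score function per model. They propose PAK-UCB and prove that a variant has regret $\widetilde O(\sqrt{GdT})$, for $G$ models and effective dimension $d$.

Their experiments are organized around a second quantity, *outscore-the-best* (OtB). This is the router's average score minus that of the best single model, and it determines whether deploying the router was worthwhile. We call $-T\cdot\mathrm{OtB}$ the *deficit*. A bandit algorithm that ignores the prompts keeps the deficit at $\widetilde O(\sqrt{GT})$ in every dimension. The regret bound only guarantees $\widetilde O(\sqrt{GdT})$. One would like a router that collects the gain from routing when there is one, and otherwise costs no more than ignoring the prompts.

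There is a good reason to expect such a router. Learning to route to accuracy $\varepsilon$ takes about $d/\varepsilon^2$ samples, but for Gaussian contexts the value of routing can be estimated from about $\sqrt d/\varepsilon^2$ samples (Kong et al., 2020). If each sample costs about $\varepsilon$, then at the critical accuracy $\varepsilon=\sqrt{d/T}$ the test costs only $\sqrt T$.

In this work, we show that the desired router does not exist. The samples needed for the test can be expensive, because the router does not know on which prompts it is cheap to experiment. It must either learn this or overpay for the test, and the resulting price is the geometric mean of $d$ and $\sqrt d$. Our contributions are:

- A lower bound of $\widetilde\Omega(Gd^{3/4}T/R)$ on the worst-case deficit of every algorithm with regret $R$ (Theorem 2).
- The Test-then-Route algorithm, which matches this bound for fixed $G$ on a family of prompt distributions containing the hard one (Theorem 3). General methods for combining bandit algorithms give $dT/R$.
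- A proof that $dT/R$ is the exact worst-case rate for the deepest deficit along a run (Theorem 4).

## 2 Related Work

**Online selection of generative models.** We use the protocol and realizability assumption of Hu et al. (2025). Later work treats diversity-aware scores (Jafari and Farnia, 2026) and surrogate rewards (Sridhar et al., 2026). Conservative bandits (Wu et al., 2016) also compare with a baseline, but the baseline is given and a fixed fraction of its reward may be lost.

**Model selection in contextual bandits.** Foster et al. (2020) ask for optimal regret against nested policy classes simultaneously. Our question is the case of constant policies inside linear policies. Marinov and Zimmert (2021) give a negative answer for general finite classes. Their stochastic instance uses one context coordinate per policy, so as a linear problem it gives a price only logarithmic in the dimension. The trade-offs of Lattimore (2015) and Zhu and Nowak (2022) require many arms. Positive results for linear models (Foster et al., 2019; Chatterji et al., 2020; Muthukumar and Krishnamurthy, 2022) give improved regret when the *scores* are simple. In our hard instances the optimal *policy* is constant, but the scores are not. The upper bound $dT/R$ follows from combining algorithms as in Cutkosky et al. (2020). We know of no earlier lower bound polynomial in $d$ for two arms and i.i.d. contexts.

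**Estimating the optimal value.** Signal strength in linear regression can be estimated from $O(\sqrt d)$ samples (Dicker, 2014; Kong and Valiant, 2018). Kong et al. (2020) and Lee et al. (2023) extend this to the value of the optimal policy. These works count samples. Here the learner chooses which prompts to sample, and pays an unknown, prompt-dependent price for each. We use their quadratic statistic as a subroutine, together with multilevel Monte Carlo (Giles, 2008).

## 3 Preliminaries

We write $x_+=\max\{x,0\}$ and $\lambda(f)=\int f\,d\lambda$. The letters $c,C$ denote positive absolute constants whose values may change. Throughout, $T$ exceeds an absolute constant and $L=\lceil C_0\log T\rceil$ for a sufficiently large absolute constant $C_0$.

**The sphere.** Let $z$ be uniform on $\mathbb S^{m-1}$, let $v$ be a unit vector, and put $\zeta=\sqrt m\langle v,z\rangle$. Then $\mathbb E\zeta^2=1$, $\mathbb E\zeta^4\le3$ and $\mathbb Ee^{t\zeta}\le e^{t^2/2}$. The Chernoff and Hölder inequalities give, for $t\ge0$,
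$$\mathbb P(\zeta\ge t)\le e^{-t^2/2},\qquad \mathbb E(\zeta^2-t)_+\le4e^{-t/2},\qquad \mathbb E\zeta_+\ge\tfrac14. \tag{1}$$
For $m\ge3$, the density of $\zeta$ is proportional to $(1-t^2/m)^{(m-3)/2}$ on $|t|<\sqrt m$.

**Binary scores.** If two $\pm1$-valued variables have means $\alpha,\beta\in[-\frac12,\frac12]$, their KL divergence is at most $2(\alpha-\beta)^2$.

## 4 Outscoring the Best Model as a Contextual Bandit Problem

At each round $t\le T$, a prompt $y_t\sim\rho$ on $\mathbb S^{d-1}$ is revealed. The algorithm picks $g_t\in[G]$ and observes a score $r_t\in[-1,1]$. The law of $r_t$ depends only on $(y_t,g_t)$ and has mean $s_{g_t}(y_t)$. The algorithm knows $T$ and $\rho$, and $G\ge2$.

**Assumption 1 (Linear instance).** For every $g$, $s_g(y)=\langle w_g,y\rangle$ with $\|w_g\|\le1$.

This is the assumption of Hu et al. (2025) for the linear kernel. Let $s_\star=\max_gs_g$, $\mu_g=\rho(s_g)$ and $\mu_\star=\max_g\mu_g$. The *routing gain* is $\Gamma=\rho(s_\star)-\mu_\star\ge0$. Define
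$$\mathrm{Regret}=\mathbb E\sum_{t\le T}\big(s_\star(y_t)-s_{g_t}(y_t)\big),\qquad \mathrm{Deficit}=\mathbb E\sum_{t\le T}\big(\mu_\star-s_{g_t}(y_t)\big)=\mathrm{Regret}-T\Gamma,$$
$$\mathrm{Dip}=\mathbb E\max_{0\le t\le T}\sum_{i\le t}\big(\mu_\star-s_{g_i}(y_i)\big).$$
The *frontier* of $\rho$ is
$$B_\rho(R)=\inf_{\mathcal A}\ \sup_{\text{linear instances}}\mathrm{Deficit},$$
where $\mathcal A$ ranges over algorithms with $\mathrm{Regret}\le R$ on every linear instance. We define $B^{\rm dip}_\rho(R)$ in the same way with $\mathrm{Dip}$.

**Tagged prompts.** We call $\rho$ *tagged* if
$$y=(k+1)^{-1/2}(e_{u_1},\dots,e_{u_k},z).$$
Here $e_{u_j}$ is the one-hot encoding of a tag $u_j$, such as a topic or style, with an arbitrary law $p_j$ on a finite set $U_j$. The embedding $z$ is uniform on $\mathbb S^{d_2-1}$, and $u_1,\dots,u_k,z$ are independent. Put
$$d_1=\sum_j|U_j|,\qquad d=d_1+d_2,\qquad \chi=\sqrt{d_1}\,d_2^{1/4}+\sqrt{d_2}.$$
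We call $\rho$ *uniformly tagged* if $k=\lceil8\log T\rceil$ and every $p_j$ is uniform on $[D]$ for some $D\ge1$.

**Two base algorithms.** We use the following known results, for horizons $n\le T$ and $G,d\le T$.

- **UCB** (Auer et al., 2002) ignores the prompts and uses the index $\widehat\mu_g+\sqrt{2L/N_g}$, where $N_g$ counts the plays of $g$. Its expected deficit is at most $C\sqrt{GnL}$. With probability at least $1-T^{-3}$, its most played model $b$ satisfies $\mu_\star-\mu_b\le C\sqrt{GL/n}$.
- **Sup-PAK-UCB** (Hu et al., 2025, Theorem 3; after Chu et al., 2011) satisfies $\sum_{t\le n}(s_\star(y_t)-s_{g_t}(y_t))\le L^C\sqrt{Gdn}$ on linear instances, with probability at least $1-T^{-3}$.

## 5 The Price of Outscoring the Best Model

Our main result determines the frontier of uniformly tagged distributions.

**Theorem 1 (Frontier).** *Let $\rho$ be uniformly tagged with $d_2\ge16L$, and let $(GL)^C\sqrt{dT}\le R\le cT/d$. Up to factors polynomial in $G$ and $\log T$,*
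$$B_\rho(R)\asymp\sqrt T+\frac{\chi T}{R}.$$
*If $d_1$ and $d_2$ are of the same order, then in the same sense*
$$B_\rho(R)\asymp\sqrt T+\frac{d^{3/4}T}{R},\qquad B^{\rm dip}_\rho(R)\asymp\sqrt T+\frac{dT}{R}.$$

For example, take $G=2$, $d_1\asymp d_2$ and $T\ge d^4$. Regret $\widetilde O(\sqrt{dT})$ then forces a deficit of $\widetilde\Omega(d^{1/4}\sqrt T)$. A deficit of $\widetilde O(\sqrt T)$ forces regret $\widetilde\Omega(d^{3/4}\sqrt T)$. Both pairs of rates are attained.

**Remark 1.** If either $d_1$ or $d_2$ is polylogarithmic, then $\chi=\widetilde O(\sqrt d)$, and regret $\widetilde O(\sqrt{dT})$ is compatible with deficit $\widetilde O(\sqrt T)$. The conflict arises only when tags and embedding are both rich. In particular, the dimension alone does not determine the price.

### 5.1 A Lower Bound from Hidden Penalties

**Theorem 2 (Lower bound).** *Let $\rho$ be uniformly tagged and $\sqrt{dT}\le R\le cT/d$. Then*
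$$B_\rho(R)\ge\frac{c\,G\chi T}{R\log^3T}.$$

In the construction, a challenger model loses $\Delta$ for each tag of the prompt that lies in a hidden random set. It may or may not also have an advantage of size $\varepsilon\asymp R/T$ along a hidden direction of $z$.

Detecting the advantage takes about $\sqrt{d_2}/\varepsilon^2$ queries. Most prompts carry no penalty. However, a prompt has $\log T$ tags, so recognizing even one such prompt in the stream requires learning a constant fraction of all tag values. This takes about $d_1/\Delta^2$ queries. We choose $\Delta$ to make the two counts equal. The router then pays about $\Delta$ per query, for a total of $\sqrt{d_1}d_2^{1/4}/\varepsilon$. The proof is in Appendix A.

### 5.2 The Test-then-Route Algorithm

If $\Gamma$ is well above $\sqrt{d/T}$, Sup-PAK-UCB repays its own exploration by the end of the run. It therefore suffices to test cheaply whether $\Gamma$ is large. For models $b,g$, let $\Gamma_{b,g}=\rho((s_g-s_b)_+)$. Then
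$$\max_g\Gamma_{b,g}\le\rho(s_\star)-\mu_b\le\sum_g\Gamma_{b,g}. \tag{2}$$
The procedure Estimate-Gain (Algorithm 2 in Appendix B) has the following guarantee.

**Lemma 1 (Gain estimation).** *Let $\rho$ be tagged with $d_2\ge16L$ and $d\le T$, and let $T^{-1/2}\le\varepsilon\le1$. There is $K\le(kL)^C$ for which the following holds on every linear instance. If Estimate-Gain$(b,g,\varepsilon)$ is given $n\in[Kd/\varepsilon^2,T]$ rounds, its expected total score is at least $n\mu_b-K\chi/\varepsilon$. With probability at least $1-T^{-3}$, its output satisfies*
$$\tfrac12\Gamma_{b,g}-\varepsilon\le\widehat\Gamma\le2\Gamma_{b,g}+\varepsilon .$$

We enlarge $K$ to $(GkL)^C$, with $C$ sufficiently large, in the next algorithm.

> **Algorithm 1: Test-then-Route$(\varepsilon)$**
>
> 1. For $i=0,1,\dots$, while $\varepsilon_i:=2^{-i}\ge\varepsilon$, set $n_i=\lceil Kd/\varepsilon_i^2\rceil$ and run epoch $i$:
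>    - Run UCB afresh for $n_i$ rounds. Let $b$ be its most played model.
>    - For each $g\ne b$, run Estimate-Gain$(b,g,\varepsilon_i)$ for $n_i$ rounds.
>    - If some output is at least $7\varepsilon_i$, run Sup-PAK-UCB for all remaining rounds.
> 2. If no epoch switched, run UCB for all remaining rounds.

**Theorem 3 (Upper bound).** *Let $\rho$ be any tagged distribution with $d_2\ge16L$. There is $Q\le(GkL)^C$ such that, for $Q\sqrt{dT}\le R\le T$, Algorithm 1 with a suitable $\varepsilon$ satisfies on every linear instance*
$$\mathrm{Regret}\le R,\qquad\mathrm{Deficit}\le Q\Big(\sqrt T+\frac{\chi T}{R}\Big).$$

### 5.3 The Deepest Dip of a Run

After switching, Algorithm 1 may fall well behind the best single model before it recovers. No algorithm can avoid this.

**Theorem 4 (Dip).** *(a) Under the hypotheses of Theorem 2, $B^{\rm dip}_\rho(R)\ge c\,d_1T/(R\log^3T)$.*

*(b) For every distribution $\rho$ on $\mathbb S^{d-1}$ and $L^C\sqrt{GdT}\le R\le T$, we have $B^{\rm dip}_\rho(R)\le L^C(\sqrt{GT}+GdT/R)$.*

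Part (b) uses the idea of Cutkosky et al. (2020) of running UCB over algorithms, and we include its short proof for completeness. Theorems 4 and 1 are proved in Appendix C.

## 6 Conclusion

Optimal regret and a dimension-free OtB guarantee cannot be had together, already for the linear kernel. On prompts made of a few tags and an embedding, the worst-case dimension exponent of this trade-off is exactly $3/4$. For the deepest dip of a run it is exactly $1$, over all prompt distributions.

For the final deficit under an *arbitrary* prompt distribution, our results place the worst-case exponent in $[3/4,1]$ but do not determine it. We have also not optimized the dependence on $G$, and we make no claim that Algorithm 2 is computationally efficient.

## References

- Auer, P., Cesa-Bianchi, N., and Fischer, P. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.
- Chatterji, N., Muthukumar, V., and Bartlett, P. OSOM: A simultaneously optimal algorithm for multi-armed and linear contextual bandits. *AISTATS*, 2020.
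- Chu, W., Li, L., Reyzin, L., and Schapire, R. Contextual bandits with linear payoff functions. *AISTATS*, 2011.
- Cutkosky, A., Das, A., and Purohit, M. Upper confidence bounds for combining stochastic bandits. arXiv:2012.13115, 2020.
- Dicker, L. Variance estimation in high-dimensional linear models. *Biometrika*, 2014.
- Foster, D., Krishnamurthy, A., and Luo, H. Model selection for contextual bandits. *NeurIPS*, 2019.
- Foster, D., Krishnamurthy, A., and Luo, H. Open problem: Model selection for contextual bandits. *COLT*, 2020.
- Giles, M. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- Hu, X., Leung, H., and Farnia, F. PAK-UCB contextual bandit: An online learning approach to prompt-aware selection of generative models and LLMs. *ICML*, 2025. arXiv:2410.13287.
- Jafari, D. and Farnia, F. DAK-UCB: Diversity-aware prompt routing for LLMs and generative models. arXiv:2603.23140, 2026.
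- Kong, W. and Valiant, G. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
- Kong, W., Valiant, G., and Brunskill, E. Sublinear optimal policy value estimation in contextual bandits. *AISTATS*, 2020.
- Lattimore, T. The Pareto regret frontier for bandits. *NeurIPS*, 2015.
- Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.
- Lee, J., Kong, W., Pacchiano, A., Muthukumar, V., and Brunskill, E. Estimating optimal policy value in general linear contextual bandits. arXiv:2302.09451, 2023.
- Marinov, T. and Zimmert, J. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.
- Muthukumar, V. and Krishnamurthy, A. Universal and data-adaptive algorithms for model selection in linear contextual bandits. *ICML*, 2022.
- Sridhar, A. N., Singh, R., Mahdavi, M., and Narayanan, V. Correlation-aware contextual bandits with surrogate rewards for LLM routing. arXiv:2607.09015, 2026.
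- Wu, Y., Shariff, R., Lattimore, T., and Szepesvári, C. Conservative bandits. *ICML*, 2016.
- Zhu, Y. and Nowak, R. Pareto optimal model selection in linear bandits. *AISTATS*, 2022.

## Appendix A: Proof in Section 5.1

### A.1 Analysis of the Hard Instances

**Notations.** All observed scores are $\pm1$-valued. A *mask* $m=(m_j(x))_{j\in[k],x\in[D]}$ has i.i.d. Bernoulli entries with mean $\pi=1/(8k)$. Put $N_m(u)=\sum_jm_j(u_j)$. Since $\mathbb E_m\,\rho(N_m)=1/8$, Markov's inequality gives
$$\mathbb P_m\big(\rho(N_m=0)\ge\tfrac12\big)\ge\tfrac34. \tag{3}$$
Let $\mathcal F_t$ contain the algorithm's random seed and the history through round $t$. For a model $g$ and an integer $n$, define:

- $I_t$, the indicator that $g$ is queried at round $t$;
- $J_t$, the indicator that $g$ was queried fewer than $n$ times before round $t$;
- $E$, the event that $g$ is queried at least $n$ times.

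The *truncation* of an algorithm plays model 1 after the $n$-th query to $g$. Truncation does not change the probability of $E$.

Suppose the instance is random, $s_1=0$, and every model other than $g$ has nonpositive mean scores. Then round $t$ has regret at least $(1-I_t)s_g(y_t)_+$. The prompt $y_t$ is independent of $J_t$ and the instance, and $J_t\ge\mathbf 1_{E^c}$. So, averaged over the instance,
$$\mathrm{Regret}\ge T\,\mathbb E\big[\mathbf 1_{E^c}\,\rho((s_g)_+)\big]-\mathbb E\sum_tJ_tI_t\,s_g(y_t)_+ . \tag{4}$$

*Proof of Theorem 2.* Let $c_1=2^{-14}$ and
$$\varepsilon=\frac{128R}{T},\qquad\Delta=\frac{\varepsilon\sqrt D}{d_2^{1/4}},\qquad n=\Big\lfloor\frac{c_1\sqrt{d_2}}{k^2\varepsilon^2}\Big\rfloor=\Big\lfloor\frac{c_1D}{k^2\Delta^2}\Big\rfloor .$$
Since $k\varepsilon\le d\varepsilon\le128c$, we have $n\ge1$ for small $c$.

**1. The instances.** Under $\mathbb P_0$, set $s_1=0$ and
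$$s_g=-\varepsilon/8-\Delta N_{m^g}(u)\qquad(g\ge2),$$
with independent masks $m^g$. Under $\mathbb P_1$, one model $g$, chosen in Step 2, receives the additional term $\varepsilon\sqrt{d_2}\langle v,z\rangle$. Here $v$ is uniform on the sphere and independent of the masks.

These scores are linear in $y$, and their weights satisfy
$$\|w\|^2\le(k+1)\big(d_1(\Delta+\varepsilon)^2+d_2\varepsilon^2\big)\le(k+1)(4d_1D+d_2)\varepsilon^2\le8d^2\varepsilon^2\le\tfrac1{16}$$
for small $c$. Thus Assumption 1 holds, and all means lie in $[-\frac14,\frac14]$.

Suppose, for a contradiction, that an algorithm has regret at most $R$ and deficit at most $(G-1)n(\varepsilon+\Delta)/256$ on every linear instance.

**2. Some challenger is rarely queried.** Under $\mathbb P_0$, model 1 is optimal on every prompt. The deficit is a sum of nonnegative costs, one for each model $g\ge2$. Fix a model $g$ whose expected cost is at most $n(\varepsilon+\Delta)/256$. Truncation does not increase this cost.

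Apply Lemma 2 to the truncation, conditionally on the other masks. Since $I_t$ is determined by $(\mathcal F_{t-1},y_t)$,
$$\frac{n(\varepsilon+\Delta)}{256}\ge\mathbb E_0\sum_tI_t\Big(\frac\varepsilon8+\Delta\widehat N_t\Big)\ge\frac{n(\varepsilon+\Delta)}{32}\Big(\mathbb P_0(E)-\frac18\Big).$$
Hence $\mathbb P_0(E)\le1/4$.

**3. Its advantage goes unnoticed.** Apply Lemma 3 to the truncation, conditionally on all masks. The divergence is at most $16c_1^2+T^{-3}\le1/8$. Pinsker's inequality gives $\mathbb P_1(E)\le1/2$.

**4. Putting everything together.** Apply (4) to the original algorithm under $\mathbb P_1$. By (1),
$$\rho((s_g)_+)\ge\rho(N_{m^g}=0)\,\varepsilon\,\mathbb E(\zeta-\tfrac18)_+\ge\rho(N_{m^g}=0)\,\varepsilon/8 .$$
By (3) and Step 3, the first term of (4) is at least $T\cdot\frac14\cdot\frac12\cdot\frac\varepsilon8=2R$.

For the second term, put $\zeta_t=\sqrt{d_2}\langle v,z_t\rangle$. Then $s_g(y_t)_+\le\varepsilon|\zeta_t|\le\varepsilon(k+(\zeta_t^2-k)_+)$. Using $\sum_tJ_tI_t\le n$, (1), and $\varepsilon^2\ge d/T$, this term is at most
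$$\varepsilon(kn+4T^{-3})\le2c_1\sqrt{d_2}/\varepsilon\le2c_1T\varepsilon=R/64 .$$
The regret therefore exceeds $R$ on some instance, a contradiction. Since $D=d_1/k$, we conclude that
$$B_\rho(R)\ge\frac{(G-1)n(\varepsilon+\Delta)}{256}\ge\frac{c\,G\,(\sqrt{d_2}+\sqrt D\,d_2^{1/4})}{k^2\varepsilon}\ge\frac{c\,G\chi T}{R\log^3T}.\qquad\blacksquare$$

### A.2 Auxiliary Lemmas

**Lemma 2 (No prompt looks safe).** *Let $s_g=\alpha-\Delta N_m(u)$ for a constant $\alpha$ and a random mask $m$, with values always in $[-\frac12,\frac12]$. Let the other models be fixed. Suppose that $g$ is queried at most $n\le c_1D/(k\Delta)^2$ times. Then, with probability at least $7/8$,*
$$\widehat N_t:=\mathbb E[N_m(u_t)\mid\mathcal F_{t-1},y_t]\ge\tfrac1{32}\quad\text{for all }t\le T.$$

*Proof.* Let $\pi_t(j,x)=\mathbb P(m_j(x)=1\mid\mathcal F_t)$ and $Z_t=\sum_{j,x}\mathrm{kl}(\pi_t(j,x),\pi)$, where $\mathrm{kl}$ is the Bernoulli divergence. By convexity, $Z_t$ is a nonnegative submartingale. The entries of $m$ are independent, so
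$$\mathbb EZ_T=\sum_{j,x}\mathbb I(m_j(x);\mathcal F_T)\le\mathbb I(m;\mathcal F_T)\le2nk^2\Delta^2\le2c_1D .$$
For the middle bound, the mutual information is at most the average divergence from the law of the history under the zero mask. By the chain rule, each query to $g$ adds at most $2(k\Delta)^2$ to this divergence.

Call a pair $(j,x)$ *cleared* at time $t$ if $\pi_t(j,x)\le\pi/2$. For $q\le\pi$ we have $\mathrm{kl}(q,\pi)\ge(\pi-q)^2/(2\pi)$, so each cleared pair contributes at least $1/(64k)$ to $Z_t$. If more than $kD/8$ pairs are cleared, then $Z_t\ge D/512$. By Doob's inequality, this happens at some time with probability at most $1024c_1=1/16$.

Suppose at most $kD/8$ pairs are cleared at time $t-1$. Given $\mathcal F_{t-1}$, the number of cleared pairs among the tags of $y_t$ is a sum of $k$ independent indicators, with mean at most $k/8$. By Hoeffding's inequality, it exceeds $k/2$ with probability at most $e^{-9k/32}\le T^{-2}$. Otherwise,
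$$\widehat N_t=\sum_j\pi_{t-1}(j,u_{t,j})\ge\frac k2\cdot\frac\pi2=\frac1{32}.$$
A union bound over $t$ completes the proof. $\blacksquare$

**Lemma 3 (Selecting prompts does not help detection).** *Let $\mathbb P_0$ be the law of the history under a fixed instance with means in $[-\frac14,\frac14]$. Let $\mathbb P_1$ be its law when $\varepsilon\sqrt{d_2}\langle v,z\rangle$ is added to $s_g$, with $v$ uniform and $\varepsilon\sqrt{d_2}\le\frac14$. If $g$ is queried at most $n$ times, where $n\ge1$, then*
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le16(kn\varepsilon^2)^2/d_2+T^{-3}.$$

*Proof.* Expectations are taken under the joint law of $v$ and the history. Let $a_t$ be vectors in the unit ball determined by $(\mathcal F_{t-1},v)$. Since $z_t$ is independent of these, (1) gives
$$\mathbb E\sum_tI_t\,d_2\langle a_t,z_t\rangle^2\le k\,\mathbb E\sum_tI_t\|a_t\|^2+4T^{-3}. \tag{5}$$
Bound the mutual information by the average divergence from $\mathbb P_0$, and apply the chain rule and (5) with $a_t=v$. This gives
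$$\mathbb I(v;\mathcal F_T)\le2\varepsilon^2(kn+4T^{-3})\le4kn\varepsilon^2 .$$
Let $\widehat v_t=\mathbb E[v\mid\mathcal F_t]$. The prior satisfies $\mathbb Ee^{\langle a,v\rangle}\le e^{\|a\|^2/(2d_2)}$. By the Donsker–Varadhan inequality with $a=d_2\widehat v_T$, the divergence of the posterior from the prior is at least $d_2\|\widehat v_T\|^2/2$. Therefore
$$\mathbb E\|\widehat v_T\|^2\le8kn\varepsilon^2/d_2 .$$

Under the mixture $\mathbb P_1$, the conditional mean of a query to $g$ is shifted by $\varepsilon\sqrt{d_2}\langle\widehat v_{t-1},z_t\rangle$. The chain rule and (5) with $a_t=\widehat v_{t-1}$ give
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le2\varepsilon^2\Big(k\,\mathbb E\sum_tI_t\|\widehat v_{t-1}\|^2+4T^{-3}\Big).$$
Finally, $\widehat v_{t-1}=\mathbb E[\widehat v_T\mid\mathcal F_{t-1},y_t]$, and $I_t$ is determined by $(\mathcal F_{t-1},y_t)$. By Jensen's inequality, the expected sum is at most $n\,\mathbb E\|\widehat v_T\|^2$. $\blacksquare$

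## Appendix B: Missing Algorithm and Proofs in Section 5.2

In this appendix, $\lesssim$ hides factors polynomial in $k$ and $L$. In Section B.3 it also hides factors polynomial in $G$.

### B.1 The Estimate-Gain Procedure

**Notations.** Let $p=p_1\otimes\dots\otimes p_k$. The subscript $-j$ omits coordinate $j$. Write
$$s_g(y)-s_b(y)=h(u)+\langle\theta,z\rangle,\qquad h(u)=\sum_jh_j(u_j),\qquad\sigma=\|\theta\|/\sqrt{d_2}.$$
We call functions of the form of $h$ *additive*. Since $|s_g-s_b|\le2$, we have $|h|\le2$ and $\sigma\le2$. Let $\psi(\alpha,\beta)=\mathbb E(\alpha+\beta\zeta)_+$, with $\zeta$ as in Section 3 in dimension $d_2$. This function is 1-Lipschitz in each argument, and
$$\Gamma_{b,g}=\mathbb E_{u\sim p}\,\psi(h(u),\sigma).$$

**Probes.** A *probe* plays $g$ or $b$ according to a fair coin, and records $\xi=2r_t$ or $\xi=-2r_t$, respectively. Then $|\xi|\le2$ and $\mathbb E[\xi\mid y]=h(u)+\langle\theta,z\rangle$. Every other round plays $b$.

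The decision to probe depends on the current prompt only through its tags. Given the tags, a probe therefore loses $-h(u)/2$ in expectation relative to $b$. If a law $\lambda$ satisfies $\lambda\le p/\kappa$, rejection sampling produces a probe with $u\sim\lambda$ with probability $\kappa$ in each round.

**Parameters.** Set
$$\eta=\frac{\varepsilon}{10kL},\qquad a_\ell=2^{1-\ell},\qquad q_\ell=\frac{\eta}{a_\ell},\qquad M_\ell=\Big\lceil\frac{CL}{q_\ell^2}\Big\rceil,\qquad\Delta=\eta\Big(1+\frac{\sqrt{d_1}}{d_2^{1/4}}\Big),$$
and let $\ell_0$ be the first index with $a_{\ell_0}\le\Delta$. At stage $\ell$, $\widehat h(\lambda)$ denotes the average of $\lceil Ck^2L/a_\ell^2\rceil$ fresh probes with tags from $\lambda$.

Stage $\ell$ starts with a product set $A^\ell=\prod_jA_j^\ell$, an additive estimate $H^\ell$ of $h$ on $A^\ell$, and an estimate $\sigma^\ell\in[0,2]$. Down to accuracy $\Delta$, the procedure estimates every surviving tag value, which tells it where probes are cheap. At finer accuracy it refines only a random sample of values.

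> **Algorithm 2: Estimate-Gain$(b,g,\varepsilon)$**
>
> Simulate $u^1,\dots,u^{M_0}$ i.i.d. from $p$. Set $A^0=\prod_jU_j$, $H^0=0$ and $\sigma^0=0$. For $\ell=0,1,\dots$, with $a=a_\ell$ and $q=q_\ell$:
>
> 1. If $a\le\eta$ or $\sigma^\ell\ge25La$, stop.
> 2. Let $P=\sum_jP_j$ be the additive function $H^{\min(\ell,\ell_0)}$. Put $P_{-j}=\sum_{i\ne j}P_i$, $\ \bar a=a_{\min(\ell,\ell_0)}$ and $W=40L^2\bar a$.
> 3. For each $j$, let $t_j$ be the largest number for which $F_j=\{u_{-j}\in A^\ell_{-j}:P_{-j}(u_{-j})\ge t_j\}$ has probability at least $q$. Take $t_j=-\infty$ if there is none. Set
> $$A_j^{\ell+1}=\{x\in A_j^\ell:\ p_j(x)\ge q/d_1,\ P_j(x)+t_j\ge-W\}.$$
> 4. Let $S=\{u\in A^{\ell+1}:P(u)\ge-W\}$. If $p(S)<q$, stop.
> 5. Let $\nu=p(\cdot\mid S)$, with marginals $\nu_j$, and let $\gamma_j=p_{-j}(\cdot\mid F_j)$. On $A^{\ell+1}$ define
> $$H^{\ell+1}(u)=\widehat h(\nu)+\sum_j\big[\widehat h(\delta_{u_j}\otimes\gamma_j)-\widehat h(\nu_j\otimes\gamma_j)\big].$$
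> If $\ell<\ell_0$, measure $\widehat h(\delta_x\otimes\gamma_j)$ for all $x\in A_j^{\ell+1}$. Otherwise, measure it only for those $x\in A_j^{\ell+1}$ that occur among $u^1_j,\dots,u^{M_\ell}_j$. For each $j$, collect the probes for the different values $x$ simultaneously.
> 6. Compute $\sigma^{\ell+1}$ by Lemma 4, with accuracy $a/2$ and tags from $\nu$.
>
> Let $\ell_\star$ be the stopping stage. For $\ell\le\ell_\star$, put $\Psi_\ell(u)=\psi(H^i(u),\sigma^i)$, where $i$ is the largest index at most $\ell$ with $u\in A^i$. Output
> $$\widehat\Gamma=\sum_{\ell<\ell_\star}\frac1{M_\ell}\sum_{i\le M_\ell}(\Psi_{\ell+1}-\Psi_\ell)(u^i).$$

Since $M_\ell$ is nonincreasing, every value needed for the output has been measured. If the procedure finishes early, it plays $b$ in its remaining rounds. If it runs out of rounds, it outputs $0$.

### B.2 Analysis of Estimate-Gain

*Proof of Lemma 1.* We analyze the procedure on an unlimited stream of prompts. Line 1 ensures $\ell_\star<L$.

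For the analysis, also generate the estimates that Line 5 skips, using independent fictitious probes. Then $H^\ell$ is defined on all of $A^\ell$. Lines 1–4 use only the $\sigma^\ell$ and the fully measured functions $H^0,\dots,H^{\ell_0}$. Given the sampling laws, the estimates in Lines 5–6 are independent, and their distributions do not depend on which of them are actually measured. Hence $\ell_\star$ and $(A^\ell,H^\ell,\sigma^\ell)_{\ell\le\ell_\star}$ are independent of the simulated sample $(u^i)$.

Below we use polynomially many events in $T$ and $L$, each failing with probability at most $2e^{-L}$. For large $C_0$, all of them hold with probability at least $1-T^{-3}$. We work on this event.

**1. Accuracy of the estimates.** We claim that for all $\ell\le\ell_\star$,
$$|H^\ell-h|\le a_\ell\ \text{ on }A^\ell,\qquad|\sigma^\ell-\sigma|\le a_\ell. \tag{6}$$
This is immediate for $\ell=0$. By additivity,
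$$(\delta_x\otimes\gamma_j)(h)-(\nu_j\otimes\gamma_j)(h)=h_j(x)-\nu_j(h_j),\qquad\nu(h)=\sum_j\nu_j(h_j).$$
So the formula in Line 5 equals $h(u)$ when each estimate is replaced by its mean. By Hoeffding's inequality, each of its $2k+1$ terms has error at most $a_\ell/(4k+2)$. Together with Lemma 4, this proves (6).

**2. Bounding the bias.** Say that $u$ *exits* at the last stage $\ell\le\ell_\star$ with $u\in A^\ell$. We compare $\Psi_{\ell_\star}(u)=\psi(H^\ell(u),\sigma^\ell)$ with $\psi(h(u),\sigma)$. By (6), they differ by at most $2a_\ell$.

First consider a stage $\ell$ that does not stop in Line 1. Then $\sigma,\sigma^\ell\le26La$. There are two kinds of exiting points.

- Suppose $P(u)<-W$. By (6), both $h(u)$ and $H^\ell(u)$ are at most $-W+2\bar a\le-26La\sqrt{2L}$. Both values of $\psi$ are then at most $2\,\mathbb E(\zeta-\sqrt{2L})_+\le2e^{-L}$.
- Suppose $P(u)\ge-W$. If $u\notin A^{\ell+1}$, then for some $j$ either $p_j(u_j)<q/d_1$, or $u_{-j}\in A^\ell_{-j}$ and $P_{-j}(u_{-j})>t_j$. The first possibility has total probability at most $q$. The second has probability less than $q$ for each $j$, by maximality of $t_j$. If $u\in A^{\ell+1}$, the procedure stopped in Line 4, so $u\in S$ and $p(S)<q$. These points have total probability at most $(k+2)q$, and contribute an error of at most $2a(k+2)q\le6k\eta$.

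Now consider a stage that stops in Line 1. If $a\le\eta$, the error is at most $2\eta$. Otherwise $\sigma,\sigma^\ell\ge24La$. Lemma 5 then shows that each of the two values of $\psi$ is at most twice the other, plus $8e^{-L/2}$.

Since $10e^{-L/2}\le\eta$ for large $C_0$, summing over the stages gives
$$\tfrac12\Gamma_{b,g}-9kL\eta\le p(\Psi_{\ell_\star})\le2\Gamma_{b,g}+9kL\eta. \tag{7}$$

**3. Bounding the sampling error.** We have $\Psi_0=0$, and $|\Psi_{\ell+1}-\Psi_\ell|\le3a_\ell$ by (6). These functions are independent of $(u^i)$. By Hoeffding's inequality and the choice of $M_\ell$, each inner average in $\widehat\Gamma$ is within $\eta$ of its mean. Thus $|\widehat\Gamma-p(\Psi_{\ell_\star})|\le L\eta$. With (7), this gives the stated accuracy.

**4. Bounding the duration.** We have $\nu\le p/q$ and $\nu_j\otimes\gamma_j\le p/q^2$. The law $\delta_x\otimes\gamma_j$ is $p$ conditioned on an event of probability at least $q^2/d_1$. For fixed $j$, these events are disjoint as $x$ varies.

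A waiting time with success probability $\kappa$ exceeds $\lceil L/\kappa\rceil$ with probability at most $e^{-L}$. So Line 5 takes $\lesssim d_1/(aq)^2=d_1/\eta^2$ rounds. Line 6 takes $\lesssim\sqrt{d_2}/(a^2q)\le\sqrt{d_2}/\eta^2$ rounds. The total is $\lesssim d/\varepsilon^2$, so the procedure finishes in time for a suitable $K$.

**5. Bounding the cost.** By Lines 3–4, every law probed at stage $\ell$ is supported on $\{u\in A^\ell:P(u)\ge-W\}$. On this set, $-h\le W+\bar a\lesssim\bar a$. We sum $(-h(u))_+$ over the probes of the stage.

- If $\ell<\ell_0$, then $\bar a=a>\Delta$, and there are $\lesssim(d_1+\sqrt{d_2})/a^2$ probes. The sum is $\lesssim(d_1+\sqrt{d_2})/\Delta\le\chi/\eta$.
- If $\ell\ge\ell_0$, then $\bar a\le\Delta$, and there are $\lesssim(M_\ell+\sqrt{d_2})/a^2\lesssim\sqrt{d_2}/\eta^2$ probes. The sum is $\lesssim\Delta\sqrt{d_2}/\eta^2=\chi/\eta$.

The expected loss relative to playing $b$ throughout is half the expected sum of $-h(u)$ over all probes. The failure event contributes at most $nT^{-3}\le1$. Hence the expected loss is $\lesssim\chi/\varepsilon$. $\blacksquare$

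### B.3 Regret and Deficit of Test-then-Route

*Proof of Theorem 3.* By the choice of $K$, Sup-PAK-UCB has expected regret at most $K\sqrt{dT}$, and UCB's error bound $C\sqrt{GL/n_i}$ is at most $\varepsilon_i$. Assume for now that
$$3GK\sqrt{d/T}\le\varepsilon\le1. \tag{8}$$
The epochs then take at most $3GKd/\varepsilon^2\le T/2$ rounds. With probability at least $1-1/T$, every choice of $b$ and every output of Estimate-Gain meets its guarantee. Call this the good event. Its complement contributes $O(1)$ to each bound below.

**1. Deficit incurred in the epochs.** In epoch $i$, UCB has expected deficit $\lesssim\sqrt{n_i}$. Each call to Estimate-Gain has expected deficit at most
$$n_i\,\mathbb E(\mu_\star-\mu_b)+K\chi/\varepsilon_i\lesssim\sqrt{n_i}+\chi/\varepsilon_i .$$
The sum over all epochs is $\lesssim\sqrt T+\chi/\varepsilon$.

**2. Deficit incurred afterwards.** A final run of UCB adds $\lesssim\sqrt T$. On the good event, a switch in epoch $i$ implies $\Gamma_{b,g}\ge3\varepsilon_i$ for some $g$. By (2),
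$$\Gamma\ge3\varepsilon_i-(\mu_\star-\mu_b)\ge2\varepsilon .$$
So if $\Gamma<2\varepsilon$, a switch has probability at most $1/T$. If $\Gamma\ge2\varepsilon$, the conditional expected deficit after a switch is at most $K\sqrt{dT}-\Gamma T/2\le0$. Hence $\mathrm{Deficit}\lesssim\sqrt T+\chi/\varepsilon$.

**3. Regret.** The expected regret of a phase is its expected deficit plus $\Gamma$ times its length. On the good event, if epoch $i$ ends without a switch, then $\Gamma_{b,g}\le16\varepsilon_i$ for all $g$. By (2), $\Gamma\le16G\varepsilon_i$.

Thus $\Gamma\le32G\varepsilon_i$ whenever epoch $i$ is played. This includes $i=0$, because $\Gamma\le2$. Epoch $i$ therefore adds $\Gamma Gn_i\lesssim d/\varepsilon_i$. A final run of UCB adds $\Gamma T\le32G\varepsilon T$. A run of Sup-PAK-UCB has regret at most $K\sqrt{dT}$. Using $\chi\le2d$ and (8),
$$\mathrm{Regret}\lesssim\sqrt{dT}+d/\varepsilon+\varepsilon T\lesssim\varepsilon T .$$

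**4. Putting everything together.** Write the last bound as $K'\varepsilon T$ with $1\le K'\le(GkL)^C$, and take $\varepsilon=R/(K'T)$. Condition (8) holds when $3GKK'\sqrt{dT}\le R\le T$. Both claims follow. $\blacksquare$

### B.4 Auxiliary Lemmas

**Lemma 4 (Signal strength; cf. Dicker, 2014, and Kong and Valiant, 2018).** *Let $0<a\le1$. From $O(L\sqrt{d_2}/a^2)$ probes with tags from any fixed law, one can compute $\widehat\sigma\in[0,2]$ with $|\widehat\sigma-\sigma|\le a$, with probability at least $1-e^{-L}$.*

*Proof.* The vector $\sqrt{d_2}\,\xi z$ has mean $\theta/\sqrt{d_2}$, of norm $\sigma$, and covariance at most $4I$. Let $X$ be the inner product of two independent averages of $n$ copies. Then
$$\mathbb EX=\sigma^2,\qquad\operatorname{Var}X\le8\sigma^2/n+16d_2/n^2 .$$
Take $n=\lceil C\sqrt{d_2}/a^2\rceil$. By Chebyshev's inequality, $|X-\sigma^2|\le a\max\{\sigma,a\}$ with probability at least $3/4$. This implies $|\sqrt{X_+}-\sigma|\le a$. Take the median of $8L+1$ independent copies of $\sqrt{X_+}$, and clip it to $[0,2]$. $\blacksquare$

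**Lemma 5 (Multiplicative stability).** *Let $d_2\ge16L$, $\alpha,\alpha'\in[-4,4]$ and $\beta,\beta'\in[0,2]$. If $|\alpha-\alpha'|\le a$, $|\beta-\beta'|\le a$ and $\beta\ge24La>0$, then*
$$\psi(\alpha',\beta')\le2\psi(\alpha,\beta)+8e^{-L/2}.$$

*Proof.* Let $t_0=\sqrt{2L}$. By Cauchy–Schwarz and (1), the event $|\zeta|>t_0$ contributes at most $\sqrt{20}\sqrt{2e^{-L}}\le8e^{-L/2}$ to $\psi(\alpha',\beta')$.

For $|t|\le t_0$, we have $\alpha'+\beta't\le\alpha+\beta(t+\omega)$, where $\omega=a(1+t_0)/\beta\le t_0/(12L)$. Let $\varphi$ be the density of $\zeta$. For $|t|\le2t_0$ we have $t^2\le d_2/2$, so
$$|(\log\varphi)'(t)|=\frac{(d_2-3)|t|}{d_2-t^2}\le4t_0 .$$
Hence $\varphi(t)\le e^{4t_0\omega}\varphi(t+\omega)\le e^{2/3}\varphi(t+\omega)\le2\varphi(t+\omega)$ for $|t|\le t_0$. The remaining contribution is therefore at most
$$2\int(\alpha+\beta(t+\omega))_+\,\varphi(t+\omega)\,dt=2\psi(\alpha,\beta).\qquad\blacksquare$$

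## Appendix C: Proofs in Section 5.3 and of Theorem 1

*Proof of Theorem 4(a).* We use the notation of Appendix A with $g=2$. Let $\Delta=1024R/T$ and $n=\lfloor c_1D/(k\Delta)^2\rfloor$. The bounds on $R$ give $1\le n\le T/8$. Set $s_2=\Delta(\frac1{64}-N_m(u))$, and give every other model mean score $0$. The instance is linear, with $\|w_2\|^2\le(k+1)d_1\Delta^2\le1/16$ for small $c$.

**1. The algorithm must query model 2.** If $\mathbb P(E)\le1/4$, then (3) and (4) give
$$\mathrm{Regret}\ge T\cdot\frac12\cdot\frac12\cdot\frac\Delta{64}-\frac{n\Delta}{64}\ge\frac{T\Delta}{512}=2R .$$
So every algorithm with regret at most $R$ has $\mathbb P(E)>1/4$.

**2. Its first $n$ queries lose.** Let $\tau$ be the largest $t\le T$ such that $J_i=1$ and $\widehat N_i\ge1/32$ for all $i\le t$. Up to round $\tau$, the algorithm agrees with its truncation. The event $\{t\le\tau\}$ is determined by $(\mathcal F_{t-1},y_t)$. Since $\mu_\star\ge0$, Lemma 2 gives, on average over $m$,
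$$\mathrm{Dip}\ge\mathbb E\sum_{t\le\tau}I_t\,\Delta\Big(\widehat N_t-\frac1{64}\Big)\ge\frac{n\Delta}{64}\Big(\mathbb P(E)-\frac18\Big)\ge\frac{n\Delta}{512}\ge\frac{c\,d_1T}{R\log^3T}.\qquad\blacksquare$$

*Proof of Theorem 4(b).* Restart Sup-PAK-UCB on blocks of doubling length, and call the result option $0$. By its regret bound and Azuma's inequality, there is $\Lambda=GdL^{O(1)}$, with $\Lambda\ge GL$, for which the following holds with probability at least $1-1/T$. For every $n\le T$, its first $n$ observed scores sum to at least $n\rho(s_\star)-\sqrt{\Lambda n}$.

Option $g\in[G]$ always plays model $g$. Let $N_o$ and $S_o$ be the number of plays and the total observed score of option $o$, and put $B=\Lambda T/R$. Before seeing each prompt, choose the option with the largest index, where the indices are
$$\frac{S_0+B}{N_0}\quad\text{and}\quad\frac{S_g+\sqrt{2LN_g}}{N_g}\quad(g\in[G]).$$
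An unplayed option has infinite index. Each option sees i.i.d. prompts.

Suppose the largest index is always at least some $\lambda\le1$. Considering the latest play of each option gives, at all times,
$$S_0\ge N_0\lambda-B-2,\qquad S_g\ge N_g\lambda-\sqrt{2LN_g}-2 .$$
Sum these bounds. By Azuma's inequality, outside an event of probability $1/T$,
$$\sum_{i\le t}\big(\lambda-s_{g_i}(y_i)\big)\le B+C\sqrt{GTL}\qquad\text{for all }t\le T .$$

By Hoeffding's inequality, the index of the best model is always at least $\mu_\star$, with probability at least $1-1/T$. Taking $\lambda=\mu_\star$ bounds the dip.

Since $\sqrt{\Lambda n}\le B+\Lambda n/(4B)$, the index of option $0$ is always at least $\rho(s_\star)-R/(4T)$, with the same probability. Taking this value as $\lambda$ gives
$$\mathrm{Regret}\le R/4+\Lambda T/R+C\sqrt{GTL}\le R$$
whenever $R\ge C\sqrt{\Lambda T}$. $\blacksquare$

*Proof of Theorem 1.* Since $k=O(\log T)$, Theorems 2–4 give every claim except the lower bound of order $\sqrt T$.

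A constant score $\alpha$ with $|\alpha|\le T^{-1/2}$ is linear: put weight $\alpha\sqrt{k+1}/k$ on every tag coordinate. The squared norm of this weight vector is at most $d/T\le1$. Let model 1 have score $0$, and let all other models share the constant score $T^{-1/2}/2$ or $-T^{-1/2}/2$. The standard two-point lower bound for multi-armed bandits (Lattimore and Szepesvári, 2020, Chapters 13–15) gives $\mathrm{Deficit}\ge c\sqrt T$ on one of these two instances. Finally, $\mathrm{Dip}\ge\mathrm{Deficit}$. $\blacksquare$
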